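# On the exact and super-exponential optimality of weighted-tail MPC for analytic plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much performance model predictive control (MPC) without terminal ingredients can gain from scalar weights on the stages of an optimized tail. The plant is constrained, analytic near an interior equilibrium, and has a stabilizable linearization. The stage cost is locally analytic with quadratic growth. The known loss bounds for such schemes decay at best exponentially in the horizon. Under a generic nonresonance condition, we construct fixed weights, arbitrarily close to one, for which a tail of length $M$ gives a relative loss of order $\exp(-cM^{1+1/n})$, where $n$ is the state dimension. This holds on any sublevel set of the optimal cost once the unweighted part of the horizon is long enough. For almost every constrained linear-quadratic problem, one finite tail makes the loss exactly zero. These weights depend on the plant. If the weights are instead optimized online under a plant-independent penalty, both conclusions hold for long horizons with no nonresonance condition and no offline design, at the price of a nonconvex problem. Finally, we show that the exponent $1+1/n$ is optimal for the accuracy of a fixed-weight tail, that fixed weights can fail at a resonance, and that nondecreasing weights can fail where other weights are exact.

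## I. Introduction

MPC truncates an infinite-horizon problem, and a terminal cost is the usual way to account for the part that has been cut off. When this cost is designed accurately, little is lost. For constrained linear-quadratic (LQ) problems, the Riccati terminal cost gives exact optimality at a finite horizon [2], [3]. For nonlinear problems one can use Taylor polynomials of the optimal cost [4]. For a class of continuous-time problems, it is shown in [5] that the error is then exponentially small in the horizon, at a rate that improves with the degree.

Schemes without terminal ingredients avoid this design. Under cost controllability, relaxed dynamic programming bounds their loss by a quantity that decays exponentially in the horizon [6], [7], [8]. A rollout of a known controller can shorten the horizon that is needed [9]. An unweighted optimized tail, however, always omits the cost that an optimal trajectory incurs after the tail ends.

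Several works modify the scheme only through scalar weights on the stages. A weight on the last stage is analyzed in [7], increasing profiles in [10], and weights updated online in [11]. Perez, Sanchez, Fele and Limon [1], building on [12], multiply an optimized tail by a constant $\lambda$. Under a local relaxed dynamic programming condition, this tail acts as a stabilizing terminal cost. The certified region grows with $\lambda$, and the closed-loop cost is at most $\lambda$ times the optimal cost $V_\infty$.

This raises the question of whether a weighted tail can act as the *ideal* terminal cost $V_\infty$. We show that it can, exactly in the LQ case and with super-exponential accuracy in the analytic case, if each stage has its own weight. Under the regularity conditions of Assumption 1, on any sublevel set of $V_\infty$ and for sufficiently long horizons, we prove recursive feasibility, asymptotic stability, and the following.

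1. For nonresonant plants, fixed weights give a relative loss of order $\exp(-cM^{1+1/n})$ (Theorem 6).
2. For almost every LQ problem, fixed weights give zero loss (Theorem 7 and Proposition 8).
3. With weights optimized online, a single family of controllers, whose parameters depend only on $n$ and the horizon, gives this rate for every plant in the class and zero loss for every LQ problem in it (Theorem 9).

To our knowledge, neither exact optimality nor a super-exponential rate was known for a generic class of plants without a designed terminal cost function. The nondecreasing profiles of [1], [7], [10] cannot achieve them in general (Proposition 11).

The main idea is to regard value iteration as a control system. Its state is the value function, and its single input is the ratio of two consecutive weights. Cancelling error modes by varying a scalar parameter is familiar from polynomial acceleration of linear solvers [13]. We alternate such cancellations with periods of free decay, a strategy due to Lebeau and Robbiano for the heat equation [14]. The penalty in Theorem 9 is modeled on the moment constraints of the occupation-measure approach to optimal control [15].

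Section II sets up the problem and reduces closed-loop performance to the local accuracy of the tail. Section III contains the main results and their limits. Section IV gives an example, and Section V concludes.

*Notation.* For $\alpha\in\mathbb N_0^n$ we write $|\alpha|=\sum_i\alpha_i$ and $x^\alpha=\prod_i x_i^{\alpha_i}$. The number of $\alpha$ with $2\le|\alpha|\le p$ is $d_p$, which is of order $p^n$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem data, but not on the horizon or on $p$.

## II. Problem definition

### A. Setup

Consider the system
$$x(k+1)=f(x(k),u(k)),$$
with states in a closed set $\mathbb X\subseteq\mathbb R^n$, inputs in a compact set $\mathbb U\subseteq\mathbb R^m$, and stage cost $\ell$. Let $\mathbb U_N(x)$ be the set of input sequences of length $N$ that satisfy the constraints from $x(0)=x$.

**Assumption 1.** The origin is interior to $\mathbb X\times\mathbb U$. The maps $f$ and $\ell$ are continuous, vanish at the origin, and are real analytic near it. The linearization $(A,B)$ is stabilizable, and
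$$\ell(x,u)\ge c\min\{1,|x|^2+|u|^2\}\quad\text{on }\mathbb X\times\mathbb U.$$

We call the problem LQ if $f$ is linear and $\ell$ is a quadratic form. The constraint sets need not be convex.

For lower semicontinuous $F\colon\mathbb X\to[0,\infty]$, let
$$(TF)(x)=\min_{u\in\mathbb U_1(x)}\ \ell(x,u)+F(f(x,u)),$$
with $\min\emptyset=\infty$. Put $V_M=T^M0$ and $V_\infty=\lim_{M}V_M$. By continuity and the compactness of $\mathbb U$, the function $V_\infty$ is the infinite-horizon optimal cost and satisfies $V_\infty=TV_\infty$, with the minimum attained [16, Ch. 5]. We write $\Omega_\beta=\{x\in\mathbb X: V_\infty(x)\le\beta\}$.

### B. Value iteration near the origin

The quadratic part $\ell_2$ of $\ell$ is positive definite. Standard LQ theory gives matrices $P\succ0$, $S\succ0$ and $K$ such that $V^0(x)=x^\top Px$ satisfies
$$\ell_2(x,u)+V^0(Ax+Bu)=V^0(x)+(u-Kx)^\top S(u-Kx).\tag{1}$$
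The Riccati iteration started at zero converges to $P$.

From now on, states are measured in the norm $|z|^2=z^*Pz$ on $\mathbb C^n$. By (1), the matrix $A_c=A+BK$ has norm less than one. Fix $\sigma$ with $\|A_c\|<\sigma<1$, and let $\mu_1,\dots,\mu_n$ be the eigenvalues of $A_c$.

For $r>0$, let $\mathbb D=\{z\in\mathbb C^n:|z|<r\}$ and $\mathbb B=\mathbb D\cap\mathbb R^n$. Let $\mathcal B$ be the real Banach space of holomorphic functions $h$ on $\mathbb D$ that are real on $\mathbb B$ and satisfy
$$\|h\|=\sup_{z\in\mathbb D\setminus\{0\}}|h(z)|/|z|^2<\infty.$$
We identify a function on $\mathbb B$ with its extension in $\mathcal B$ when it has one.

**Lemma 2.** Under Assumption 1 there exist $\delta,r\in(0,1/2)$, $k_0\in\mathbb N$, and a map $\mathcal T$ of $\mathcal W=\{W\in\mathcal B:\|W-V^0\|\le\delta\}$ into itself with the following properties.

i) The derivative of $\mathcal T$ is $D\mathcal T(W)h=h\circ g_W$, where $g_W$ is holomorphic and $|g_W(z)|\le\sigma|z|$. The map $W\mapsto D\mathcal T(W)$ is Lipschitz.

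ii) If $F\ge(1-\delta)V_{k_0}$ is lower semicontinuous and coincides on $\mathbb B$ with some $W\in\mathcal W$, then $TF=\mathcal TW$ on $\mathbb B$.

iii) $\mathcal T$ has a fixed point $V$ with $\|V-V^0\|\le\delta/2$. For $k\ge k_0$ we have $V_k\in\mathcal W$, and $\|V_k-V\|\to0$. On $\mathbb B$, we have $V=V_\infty$, and $g=g_V$ is the optimal closed loop.

The proof is in the Appendix. We write $\mathcal Kh=h\circ g$.

Call $h\in\mathcal B$ *$p$-flat* if its Taylor polynomial of degree $p$ vanishes. The Schwarz lemma, applied on complex lines, then gives
$$|h(z)|\le\|h\|\,|z|^2(|z|/r)^{p-1}.\tag{2}$$
By i), $\mathcal TW-V=\int_0^1(W-V)\circ g_{V+s(W-V)}\,ds$. Hence, if $W-V$ is $p$-flat, then $\mathcal TW-V$ is $p$-flat and
$$\|\mathcal TW-V\|\le\sigma^{p+1}\|W-V\|.\tag{3}$$
Every element of $\mathcal B$ is $1$-flat.

### C. MPC formulation

For positive weights $w=(w_0,\dots,w_{M-1})$, consider
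$$\min_{\boldsymbol u\in\mathbb U_{N+M}(x)}\ \sum_{k=0}^{N-1}\ell(x(k),u(k))+\sum_{k=0}^{M-1}w_k\,\ell(x(N+k),u(N+k)).\tag{4}$$
The scheme of [1] is the case $w_k\equiv\lambda$. Let $F_w(x)$ be the optimal cost of the weighted tail started at $x$. If $w_k=\theta_0\theta_1\cdots\theta_k$, dynamic programming gives
$$F_w=\theta_0T\big(\theta_1T(\cdots\theta_{M-1}T0)\big).\tag{5}$$

Thus (4) is the case $F=F_w$ of
$$\min_{\boldsymbol u\in\mathbb U_N(x)}\ \sum_{k=0}^{N-1}\ell(x(k),u(k))+F(x(N)).\tag{6}$$
The controller applies the first input of any global minimizer, and $J^{cl}(x)$ denotes the unweighted closed-loop cost. The next lemma, a relaxed dynamic programming argument in the style of [6], shows that only the local accuracy of $F$ matters.

**Lemma 3.** Let Assumption 1 hold. For each $\beta>0$ there is $C_\beta$ with the following property. Suppose that $F\ge0$ is lower semicontinuous and that
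$$|F(x)-V_\infty(x)|\le\eta V_\infty(x)\quad\text{for }|x|\le s,$$
where $0<s\le r/2$ and $0\le\eta\le1/C_\beta$. If $N\ge C_\beta\log(2/s)$, then (6) is recursively feasible on $\Omega_\beta$, the origin is asymptotically stable on $\Omega_\beta$, and $J^{cl}\le(1+C_\beta\eta)V_\infty$ there.

*Proof.* We will show that $V_\infty$ decreases in closed loop, so we may enlarge $\beta$ and assume $\mathbb B\subseteq\Omega_\beta$. Constants in this proof may depend on $\beta$. By Assumption 1 and Lemma 2 there is $\gamma>1$ such that
$$2V_\infty(x)\le\gamma\ell(x,u)\ \text{ for }x\in\mathbb B,\qquad 2\beta\le\gamma\ell(x,u)\ \text{ for }x\notin\mathbb B.\tag{7}$$
In particular, $V_\infty\le\gamma\ell$ on $\Omega_\beta$. Along an infinite-horizon optimal trajectory from $\Omega_\beta$, the value $V_\infty$ therefore shrinks at least by the factor $1-1/\gamma$ at each step. So $|x(k)|\le s$ for all $k\ge N_1$, where $1\le N_1\le C\log(2/s)$. Using this trajectory as a candidate,
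$$T^kF\le(1+\eta)V_\infty\quad\text{on }\Omega_\beta,\ \text{ for all }k\ge N_1.\tag{8}$$

Take a minimizer of (6) at $x\in\Omega_\beta$. Let $\ell_j$ be its stage costs and $a_j=(T^{N-j}F)(x(j))$ its costs-to-go, so that $a_j\le a_0\le2\beta$. For $j\le N-N_1$, (7) and (8) give $a_j\le\gamma\ell_j$, and hence $a_{j+1}\le(1-1/\gamma)a_j$. It follows that
$$\ell_{N-1}\le a_{N-N_1}\le2\beta(1-1/\gamma)^{N-N_1}.$$
For $C_\beta$ large this forces $|x(N)|\le s$, because $f$ is Lipschitz near the origin. Then $F(x(N))\ge(1-\eta)V_\infty(x(N))$, and so
$$\ell_0+(1-\eta)V_\infty(x(1))\le a_0\le(1+\eta)V_\infty(x).$$
For $\eta\le1/(8\gamma)$ we obtain
$$V_\infty(x(1))\le(1+4\eta)V_\infty(x)-\ell_0\le V_\infty(x)-(1-4\gamma\eta)\ell_0.$$
Thus $\Omega_\beta$ is invariant, (6) is feasible on it by (8), and $V_\infty$ is a Lyapunov function. Summing over time gives $J^{cl}\le(1+8\gamma\eta)V_\infty$. ∎

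## III. Theoretical analysis

### A. Fixed weights

We use Poincaré's linearization theorem in the following form [17, Ch. 5]. Suppose that the $\mu_i$ are distinct, that $0<|\mu_i|<1$, and that $\mu^\alpha\ne\mu_i$ whenever $|\alpha|\ge2$. Then there are holomorphic coordinates $\varphi$ near the origin with $\varphi_i\circ g=\mu_i\varphi_i$.

In that case every $h\in\mathcal B$ has a local expansion $h=\sum_{|\alpha|\ge2}c_\alpha(h)\varphi^\alpha$. Substitution and Cauchy's estimates give
$$c_\alpha(\mathcal Kh)=\mu^\alpha c_\alpha(h),\qquad|c_\alpha(h)|\le C^{|\alpha|}\|h\|.\tag{9}$$

**Assumption 4 (nonresonance).** There is $\tau\in(0,1)$ such that

i) $|\mu^\alpha-\mu^{\alpha'}|\ge\tau^p$ whenever $\alpha\ne\alpha'$ and $1\le|\alpha|,|\alpha'|\le p$;

ii) $|c_\alpha(V)|\ge\tau^{|\alpha|}$ whenever $|\alpha|\ge2$.

Part i) implies the hypotheses of Poincaré's theorem, so ii) is meaningful. Proposition 8 below shows that the assumption is generic.

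By (5), a weight ratio $\theta=1+t$ acts on value iteration through $W\mapsto(1+t)\mathcal TW$. The linearization of this system at $V$ is $h\mapsto\mathcal Kh+tV$. The next lemma turns controllability of finitely many of its modes into an exact nonlinear correction, with constants that do not depend on the number of modes. For $t\in\mathbb R^d$, define
$$W^{(d)}=W,\qquad W^{(k)}=(1+t_k)\mathcal TW^{(k+1)}\quad(0\le k<d),\qquad\Phi(t)=W^{(0)}.$$

**Lemma 5.** Let Assumption 1 hold. There is $c_0>0$ such that the following holds for every $d$ and every $\Gamma\ge1$. Let $\Pi\colon\mathcal B\to\mathbb R^d$ be linear, with
$$\|\Pi h\|_1\le\Gamma\|h\|,\qquad\Pi\Big(\sum_{k<d}t_k\mathcal K^kV\Big)=t\quad\text{for all }t.$$
If $\|W-V\|\le c_0/\Gamma^2$, then there is $t$ with $\|t\|_1\le2\Gamma\|W-V\|$ and $\Pi(\Phi(t)-V)=0$. All the functions $W^{(k)}$ lie in $\mathcal W$.

*Proof.* On the ball $\|t\|_1\le2\Gamma\|W-V\|$, the number $a=\|W-V\|+\|t\|_1$ is at most $3c_0/\Gamma$. The map $\mathcal T$ is a contraction and has norm at most $2$ on $\mathcal W$, so
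$$\|W^{(k)}-V\|\le\|W^{(k+1)}-V\|+2|t_k|.$$
By induction, every $W^{(k)}$ is within $2a$ of $V$. It therefore lies in $\mathcal W$ if $c_0\le\delta/12$.

The chain rule gives
$$\frac{\partial\Phi}{\partial t_k}=\prod_{i<k}(1+t_i)\;D\mathcal T(W^{(1)})\cdots D\mathcal T(W^{(k)})\,\mathcal TW^{(k+1)}.$$
The scalar product is $1+O(a)$. Each operator has norm at most $\sigma^2$ and differs from $\mathcal K$ by $O(a)$. The last factor differs from $V$ by $O(a)$. Replacing the factors one at a time, we obtain
$$\|\partial\Phi/\partial t_k-\mathcal K^kV\|\le C(k+1)\sigma^{2k}a\le C_1a,$$
with $C_1$ independent of $k$ and $d$.

The map $t\mapsto t-\Pi(\Phi(t)-V)$ thus has Lipschitz constant at most $3C_1c_0$ in $\|\cdot\|_1$, which is at most $1/2$ for small $c_0$. Its value at zero has norm at most $\Gamma\|W-V\|$. It maps the ball into itself, and its fixed point is the required $t$. ∎

We now state the main result for fixed weights.

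**Theorem 6.** Let Assumptions 1 and 4 hold, and let $\varepsilon\in(0,1)$. There is $c>0$ such that, for every sufficiently large $M$, some $w\in[1-\varepsilon,1+\varepsilon]^M$ satisfies
$$\|F_w-V\|\le\exp(-cM^{1+1/n}).\tag{10}$$
For each $\beta>0$ there are $N_0$ and $M_0$ such that, for $N\ge N_0$ and $M\ge M_0$, the controller (4) with these weights is recursively feasible and asymptotically stabilizing on $\Omega_\beta$, and
$$J^{cl}\le\big(1+2C_\beta\exp(-cM^{1+1/n})\big)V_\infty\quad\text{on }\Omega_\beta.$$

*Proof.* We i) bound the effort needed to cancel all terms up to degree $p$, ii) alternate cancellation and free decay while doubling $p$, and iii) identify the result with a weighted tail. We may assume $\varepsilon\le\delta$.

i) Let $d=d_p$. For $h\in\mathcal B$, let $\Pi_ph$ be the coefficient vector of the polynomial of degree less than $d$ that takes the value $c_\alpha(h)/c_\alpha(V)$ at $\mu^\alpha$, for $2\le|\alpha|\le p$.

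By (9), $\Pi_ph$ is the unique $t\in\mathbb C^d$ for which $\sum_kt_k\mathcal K^kV$ and $h$ have the same Taylor polynomial of degree $p$. The functions $\mathcal K^kV$ and $h$ have real Taylor coefficients, so uniqueness makes $t$ real. Thus $\Pi_p$ satisfies the identity in Lemma 5, and $\Pi_ph=0$ exactly when $h$ is $p$-flat.

The nodes lie in the unit disc and are at least $\tau^p$ apart. The coefficients of each Lagrange basis polynomial therefore have absolute sum at most $(2\tau^{-p})^{d-1}$. With (9) and Assumption 4-ii), this gives
$$\|\Pi_p\|\le d\,(2\tau^{-p})^{d-1}(C/\tau)^p\le\exp(ap^{n+1})$$
for a constant $a$.

ii) Put $p_j=2^j$ and $\Gamma_j=\exp(ap_j^{n+1})$ for $j\ge1$. Enlarge $a$ so that $\Gamma_1^{-1}\le c_0$ and $\sum_j2\Gamma_j^{-2}\le\varepsilon/2$. Choose an integer $b$ with $b\log(1/\sigma)\ge3a\,2^{n+1}$. We construct $W_j\in\mathcal W$ with
$$\|W_j-V\|\le\Gamma_j^{-3}.$$

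By Lemma 2-iii) we can take $W_1=V_{k_1}$ for some $k_1\ge k_0$. Given $W_j$, apply Lemma 5 with $\Pi_{p_j}$. This uses $d_{p_j}$ steps with $\|t\|_1\le2\Gamma_j^{-2}$. The resulting error $\Phi(t)-V$ is $p_j$-flat and has norm at most one. Obtain $W_{j+1}$ from $\Phi(t)$ by $bp_j^n$ further steps with $\theta=1$. By (3),
$$\|W_{j+1}-V\|\le\sigma^{bp_j^{n+1}}\le\Gamma_{j+1}^{-3},$$
which completes the induction.

The total number of steps leading to $W_j$ is at most $k_1+C2^{jn}$. Given a large $M$, take the last $W_j$ that is reached within $M$ steps, and use $\theta=1$ for the remaining steps. Then $2^j\ge cM^{1/n}$. The final error is at most $\Gamma_j^{-3}\le\exp(-cM^{1+1/n})$.

iii) Apply the same factors to the operator $T$, as in (5). At every step, each weight of the tail built so far is a product of factors $1+t_k$ with $\sum|t_k|\le\varepsilon/2$. It therefore lies in $[1-\varepsilon,1+\varepsilon]$. From step $k_1$ on, the value of the tail is thus at least $(1-\delta)V_{k_0}$, and Lemma 2-ii) shows inductively that the two iterations agree on $\mathbb B$. This proves (10).

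Since $V_\infty(x)\ge|x|^2/2$ on $\mathbb B$, the closed-loop statements follow from Lemma 3 with $s=r/2$ and $\eta=2\|F_w-V\|$. ∎

For LQ problems the construction ends after its first correction, and the same weights can serve several plants.

**Theorem 7.** Consider one LQ problem, or finitely many, satisfying Assumption 1. Suppose that

i) the products $\mu_i\mu_j$ with $i\le j$, formed within each problem, are all distinct, both within and across the problems;

ii) in each problem, the eigenvectors $\xi_i$ of $A_c$ satisfy $\xi_i^\top P\xi_j\ne0$ for all $i,j$.

Then for every $\varepsilon\in(0,1)$ there are $M$ and one $w\in[1-\varepsilon,1+\varepsilon]^M$ such that $F_w=V_\infty$ near the origin in every problem. For each $\beta>0$ and all sufficiently large $N$, the controller (4) is recursively feasible and asymptotically stabilizing on $\Omega_\beta$, and
$$J^{cl}=V_\infty\quad\text{on }\Omega_\beta.$$

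*Proof.* Work in the product of the spaces $\mathcal B$, with the maximum norm and with $\mathcal T$ acting componentwise. The proof of Lemma 5 applies unchanged.

By i), each $A_c$ has distinct eigenvalues. The numbers $c_{ij}(h)=\tfrac12\xi_i^\top\nabla^2h(0)\xi_j$ are therefore coordinates for the quadratic part of $h$. They satisfy $c_{ij}(\mathcal Kh)=\mu_i\mu_jc_{ij}(h)$ and $c_{ij}(V)\ne0$. Interpolation at all the nodes $\mu_i\mu_j$, as in part i) of the previous proof, gives a map $\Pi$ to which Lemma 5 applies. Its kernel consists of the $2$-flat elements.

Apply Lemma 5 to $W=V_k$, with $k$ so large that $\|t\|_1\le\min\{\varepsilon,\delta\}/2$. In an LQ problem $\mathcal T$ preserves quadratic forms. So $\Phi(t)-V$ is both quadratic and $2$-flat, and hence zero. Part iii) of the previous proof gives $F_w=V$ on $\mathbb B$, and Lemma 3 applies with $\eta=0$. ∎

The hypotheses of both theorems are generic in the following sense. The proof is in the Appendix.

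**Proposition 8.** i) For Lebesgue-almost every $(A,B,\ell_2)$ with $(A,B)$ stabilizable and $\ell_2\succ0$, Assumption 4-i) holds, and so do the hypotheses of Theorem 7 for that single problem. The same is true within the class $\ell_2=x^\top Qx+u^\top Ru$.

ii) Let Assumptions 1 and 4-i) hold. There is a function $h$ such that, for almost every sufficiently small $t$, the stage cost $\ell(x,u)+t\,[h(x)-h(f(x,u))]$ satisfies Assumptions 1 and 4.

### B. Weights optimized online

The weights above are computed from the plant, and a principal motive in [1] is to avoid offline design. We now let the optimizer choose them.

For a tail trajectory $x(0),\dots,x(M)$, weights $w$ and a function $h$, define the residual
$$\mathcal R(h)=\sum_{k=0}^{M-1}w_k\big[h(x(k))-h(x(k+1))\big]-h(x(0)).$$
It measures how far the weighted tail is from telescoping like an infinite trajectory that converges to the origin. For $p\ge2$, set $N=M=2d_p$ and
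$$F^p(x)=\min_{\substack{\boldsymbol u\in\mathbb U_M(x)\\ w\in[1/2,\,2]^M}}\ \sum_{k=0}^{M-1}w_k\,\ell(x(k),u(k))+\sum_{2\le|\alpha|\le p}p^{|\alpha|}\,|\mathcal R(x^\alpha)|.\tag{11}$$
This function is lower semicontinuous. With $F=F^p$, problem (6) is a single optimization over $H=N+M$ inputs and $M$ weights. The horizon, the weight bounds and the penalty depend only on $n$ and $p$.

**Theorem 9.** Let Assumption 1 hold and let $\beta>0$. There are $p_0$ and $c>0$ such that, for all $p\ge p_0$, the controller (6) with $F=F^p$ is recursively feasible and asymptotically stabilizing on $\Omega_\beta$, and
$$J^{cl}\le\big(1+\exp(-cH^{1+1/n})\big)V_\infty\quad\text{on }\Omega_\beta.$$
If the problem is LQ, then $J^{cl}=V_\infty$ on $\Omega_\beta$ for all $p\ge p_0$.

*Proof.* We i) exhibit candidate weights, ii) bound $F^p$ from above, iii) bound it from below, and iv) apply Lemma 3. Put $d=d_p$ and $s=2e^{-N/C_\beta}$. Since $d\ge p-1$, for any fixed $C$ and all large $p$ we have $s\le r/2$ and
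$$(Cp)^{p+1}s^{p-1}\le e^{-cpd}.\tag{12}$$

i) The operator $\mathcal K$ acts on Taylor polynomials with terms of degrees $2,\dots,p$. This action is block triangular with respect to the degree, and its diagonal blocks are given by composition with $A_c$. Its characteristic polynomial is therefore the real polynomial
$$\chi(z)=\prod_{2\le|\alpha|\le p}(z-\mu^\alpha).$$
We have $|\mu^\alpha|\le\sigma^{|\alpha|}$, and $\sum_\alpha\sigma^{|\alpha|}<\infty$. Hence $|\chi|\le C$ on the unit circle, and
$$|\chi(\zeta)|\ge\sigma^d\prod_{|\alpha|\ge2}(1-\sigma^{|\alpha|-1})\ge c\sigma^d\quad\text{for }|\zeta|=\sigma.$$

Let $\rho$ be the real polynomial of degree less than $d$ that interpolates $z^M/(1-z)$ at the roots of $\chi$, with multiplicities. Hermite's formula reads
$$\rho(z)=\frac1{2\pi i}\oint_{|\zeta|=\sigma}\frac{\zeta^M}{1-\zeta}\,\frac{1-\chi(z)/\chi(\zeta)}{\zeta-z}\,d\zeta.$$
It gives $|\rho|\le C\sigma^{M-d}=C\sigma^d$ on the unit circle, so the coefficients of $\rho$ obey the same bound. For large $p$, the weights defined by
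$$\sum_{k<M}w_kz^k=\sum_{k<M}z^k+\rho(z)$$
therefore lie in $[1/2,2]$. Moreover, $\chi$ divides
$$e(z)=(1-z)\sum_{k<M}w_kz^k-1=(1-z)\rho(z)-z^M.$$

ii) For $x\in\mathbb B$, use these weights and the optimal trajectory $x(k)=g^k(x)$. Then $\mathcal R(h)=(e(\mathcal K)h)(x)$ for every $h\in\mathcal B$. By the Cayley–Hamilton theorem, $e(\mathcal K)h$ is $p$-flat. Its norm is at most $C\|h\|$, because the coefficients of $e$ are bounded and $\|\mathcal K\|\le\sigma^2$. By (2),
$$|\mathcal R(h)|\le C\|h\|\,|x|^2(|x|/r)^{p-1}.$$
The weighted cost of this trajectory is $V(x)+\mathcal R(V)$. Since $\|x^\alpha\|\le C^{|\alpha|}$ and $d\le C^p$, we obtain
$$F^p(x)\le V(x)+(Cp|x|)^{p+1}.\tag{13}$$

iii) Let $|x|\le s$, and take a minimizer in (11). By (12) and (13), $F^p(x)\le3|x|^2$. The weights are at least $1/2$, so Assumption 1 gives $\sum_{k=0}^M|x(k)|^2\le C|x|^2$. For large $p$ the whole tail thus lies in $\mathbb B$, and the Bellman inequality yields
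$$\sum_{k<M}w_k\,\ell(x(k),u(k))\ge V(x)+\mathcal R(V).$$

Write $V=\sum_{2\le|\alpha|\le p}v_\alpha x^\alpha+\tilde V$. Cauchy's estimates give $|v_\alpha|\le C^{|\alpha|}$, and $|\tilde V(y)|\le(C|y|)^{p+1}$ on a fixed neighborhood of the origin. For large $p$ we have $|v_\alpha|\le p^{|\alpha|}$, so the penalty in (11) is at least $|\mathcal R(V-\tilde V)|$. Consequently,
$$F^p(x)\ge V(x)-|\mathcal R(\tilde V)|\ge V(x)-5\sum_{k=0}^M(C|x(k)|)^{p+1}\ge V(x)-(C|x|)^{p+1}.\tag{14}$$

iv) By (12)–(14), Lemma 3 applies with $\eta=2e^{-cpd}$. Since $pd\ge cH^{1+1/n}$, this proves the general statement.

In the LQ case $g$ is linear. For a polynomial $h\in\mathcal B$ of degree at most $p$, the function $e(\mathcal K)h$ is then a $p$-flat polynomial of degree at most $p$, and hence zero. The error term in (13) disappears. So does the one in (14), because $\tilde V=0$. Lemma 3 applies with $\eta=0$. ∎

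### C. Limits of fixed weights

The exponent in (10) cannot be raised under the hypotheses of Theorem 6.

**Proposition 10.** Let Assumptions 1 and 4 hold, with $f$ independent of $u$. Then every $w\in(0,\infty)^M$ satisfies $\|F_w-V\|\ge\exp(-CM^{1+1/n})$.

Such problems exist in every dimension. Take $f(x,u)=Ax$, with a Schur matrix $A$ satisfying Assumption 4-i), and apply Proposition 8-ii).

*Proof.* On $\mathbb B$ we have $\min_u\ell(\cdot,u)=V-\mathcal KV$. Hence $F_w-V=e(\mathcal K)V$, where $e(z)=(1-z)\sum_kw_kz^k-1$ has degree $M$ and $e(1)=-1$.

Choose $p\le CM^{1/n}$ with $d_p\ge M+1$. Lagrange interpolation at $M+1$ of the nodes $\mu^\alpha$ gives
$$1=|e(1)|\le(M+1)(2\tau^{-p})^M\max_{2\le|\alpha|\le p}|e(\mu^\alpha)|.$$
By (9) and Assumption 4-ii), $|e(\mu^\alpha)|\le(C/\tau)^p\|F_w-V\|$. The two inequalities prove the claim. ∎

Next we show that a nonresonance hypothesis is needed for fixed weights, and that the weights must be allowed to decrease. Consider three scalar problems $x^+=ax+u$ with $\ell=Qx^2+Ru^2$. Each has $P=1$, and its Riccati map is $G(s)=Q+a^2Rs/(R+s)$.

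| Problem | $(a,Q,R)$ | $\mu$ | $G(s)-1$ |
|---|---|---|---|
| $\Sigma_1$ | $(1,\ 1/2,\ 1)$ | $1/2$ | $\dfrac{s-1}{2(1+s)}$ |
| $\Sigma_2$ | $(3/4,\ 5/8,\ 2)$ | $1/2$ | $\dfrac{3(s-1)}{4(2+s)}$ |
| $\Sigma_3$ | $(1/2,\ 7/8,\ 1)$ | $1/4$ | $\dfrac{s-1}{8(1+s)}$ |

Let $\Sigma_i\oplus\Sigma_j$ be the decoupled planar problem whose cost is the sum of the two costs.

**Proposition 11.** Let all $H\ge2$ stages of the horizon carry fixed positive weights. There is $c>0$, independent of $H$ and of the weights, such that $J^{cl}(x)\ge(1+c^H)V_\infty(x)$ at some states $x\neq0$ arbitrarily close to the origin, in each of the following cases:

i) the problem is $\Sigma_1\oplus\Sigma_2$;

ii) the problem is $\Sigma_1\oplus\Sigma_3$ and the weights are nondecreasing.

In contrast, Theorem 9 gives zero loss for both problems. Theorem 7, applied to the pair $\Sigma_1,\Sigma_3$, gives an exact fixed-weight tail for the second.

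*Proof.* Near the origin the constraints are inactive. By (5), the first input in channel $i$ is $-a_is_ix_i/(R_i+s_i)$, where $s_i$ is obtained from zero by $H-1$ steps $s_i\mapsto\theta G_i(s_i)$. The factors $\theta$ are the ratios of consecutive weights and are common to both channels. The optimal input corresponds to $s_i=1$. In each case we track a gap $\Delta\in(0,1)$ along these steps.

i) Put $\Delta=1-s_1/s_2$, which equals $1/5$ after the first step. We have
$$G_2(s)-G_1(s)=\frac{(s-1)^2}{4(1+s)(2+s)}\ge0.$$
Since $G_2<2$, the next gap $\Delta^+$ satisfies
$$2\Delta^+\ge[G_2(s_2)-G_1(s_2)]+[G_1(s_2)-G_1(s_1)],$$
and both brackets are nonnegative. If $s_2\notin[1/2,2]$, the first is at least $1/60$. Otherwise the second is at least $\Delta/18$. Hence $\Delta^+\ge\Delta/120$.

ii) Put $y=\min\{s_1,1\}$ and $\Delta=1-y/s_3$, which is at least $3/7$ after the first step. Since $\theta\ge1$ and $G_3<2$,
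$$2\Delta^+\ge[G_3(y)-G_1(y)]+[G_3(s_3)-G_3(y)],$$
and again both brackets are nonnegative. If $y\le1/2$, the first is at least $1/8$. Otherwise $s_3\ge y+\Delta/2$, and the second is at least $\Delta/50$. Hence $\Delta^+\ge\Delta/120$ here too.

In both cases the final gap is at least $120^{-H}$, and some channel has $|s_i-1|\ge\Delta/3$. For $x$ on the corresponding axis, the first input differs from $Kx$ by at least $c\,120^{-H}|x|$. Since $V_\infty\ge V^0$, with equality near the origin, (1) gives $J^{cl}(x)\ge V_\infty(x)+c\,120^{-2H}|x|^2$. ∎

**Remark 12.** The results concern exact global minimizers, and the horizon thresholds depend on the plant. Theorems 6 and 7 keep the structure of the online problem, so a quadratic program remains one, but their weights require offline computation. Theorem 9 requires none, but (11) is nonconvex even for LQ problems. We make no claim about its numerical efficiency.

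## IV. Numerical example

The proof of Theorem 7 uses weights close to one and a long tail. With larger weights, an exact tail can be very short. Consider $x^+=x+u$ in $\mathbb R^2$, with box constraints around the origin and
$$\ell(x,u)=\tfrac1{10}x_1^2+9u_1^2+\tfrac1{100}x_2^2+99u_2^2.$$
Here $P=I$, and the optimal poles are $0.9$ and $0.99$. Near the origin on the slow axis, truncating the optimal trajectory gives $V_M\le(1-0.99^{2M})V_\infty$. An unweighted tail thus needs at least $230$ stages to come within $1\%$ of $V_\infty$.

Now take two stages with weights $(w_0,\theta w_0)$. Near the origin, the coefficients of $x_1^2$ and $x_2^2$ in $F_w$ are
$$w_0\Big(1+8.1\,\frac{\theta-10}{\theta+90}\Big),\qquad w_0\Big(1+98.01\,\frac{\theta-100}{\theta+9900}\Big).$$
They agree at the positive root $\theta\approx902.88$ of $37\theta^2-33370\theta-33000=0$, where both parentheses are approximately $8.2842$. Choosing $w_0$ as the reciprocal of this value gives $w\approx(0.1207,\ 108.99)$, and $F_w=V_\infty$ near the origin. By Lemma 3, this tail makes (4) exactly optimal on any $\Omega_\beta$ once $N$ is large enough.

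## V. Conclusions

Under Assumption 1, scalar weights on an optimized tail can replace an accurate terminal cost. They give zero loss for LQ problems and a super-exponentially small loss for analytic ones. Fixed weights achieve this generically, and weights optimized online achieve it for the whole class without offline design. It remains open to determine the shortest exact tail for a given LQ problem, and to decide whether the exponent $1+1/n$ is also optimal for the closed-loop loss.

## Appendix

### A. Proof of Lemma 2

We choose $\delta$ small, then $k_0$ large, then $r$ small. The constants $C$ do not depend on these choices.

Fix $\nu>0$ such that, for small $r$, the conditions $z\in\mathbb D$ and $|u-Kz|\le\nu|z|$ imply $|f(z,u)|\le\sigma|z|$. For $h\in\mathcal B$ and $|y|\le\sigma r$, Cauchy's estimates give
$$|\nabla h(y)|\le C\|h\|\,|y|,\qquad|\nabla^2h(y)|\le C\|h\|.\tag{15}$$

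Let $W\in\mathcal W$. By (1) and (15), for $|u-Kz|\le\nu|z|$ the $u$-gradient of $\ell(z,u)+W(f(z,u))$ has the form $2S(u-Kz)+E(z,u)$, where
$$|E|\le C(\delta+r)|z|,\qquad|\partial_uE|\le C(\delta+r).$$
The map $u\mapsto Kz-\tfrac12S^{-1}E(z,u)$ is therefore a contraction of this set into itself, and the gradient has exactly one zero $\kappa_W(z)$ there. As a uniform limit of holomorphic iterates, $\kappa_W$ is holomorphic. It is real on $\mathbb B$, and (15) gives $|\kappa_W(z)-\kappa_{W'}(z)|\le C\|W-W'\|\,|z|$. Define
$$g_W(z)=f(z,\kappa_W(z)),\qquad(\mathcal TW)(z)=\ell(z,\kappa_W(z))+W(g_W(z)).$$

Because $\kappa_W(z)$ is a nondegenerate stationary point, the derivative of $(\mathcal TW)(z)$ in the direction $h$ is $h(g_W(z))$. By (15), the operator $h\mapsto h\circ g_W$ is Lipschitz in $W$, so it is the Fréchet derivative. This proves i).

In particular, $\mathcal T$ is a contraction with constant $\sigma^2$. By (1), $\|\mathcal TV^0-V^0\|\le Cr$. For small $r$, the map $\mathcal T$ thus sends $\mathcal W$ into itself and has a fixed point $V$ with $\|V-V^0\|\le\delta/2$.

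Choose $k_0$ so that the $k_0$-th Riccati iterate is within $\delta/2$ of $V^0$. For small $x$, every minimizer defining $V_{k_0}(x)$ is $O(|x|)$, by comparison with the zero input. In that region the constraints are inactive and the Hessian in the inputs is positive definite. By the analytic implicit function theorem, $V_{k_0}$ is analytic near zero, and its quadratic part is that Riccati iterate. Hence $V_{k_0}\in\mathcal W$ for small $r$, and $V_{k_0}(y)\ge(1-\delta)|y|^2$ on a neighborhood of zero that does not depend on $r$.

For ii), let $x\in\mathbb B$. The input $\kappa_W(x)$ is admissible and costs at most $(1+\delta)|x|^2$. By Assumption 1, any minimizer $u$ for $(TF)(x)$ then satisfies $|u|+|f(x,u)|\le C|x|$. So $F(f(x,u))\ge(1-2\delta)|f(x,u)|^2$, and (1) gives
$$(u-Kx)^\top S(u-Kx)\le C(\delta+r)|x|^2.$$
Hence $|u-Kx|\le\nu|x|$ and $f(x,u)\in\mathbb B$. The constraints are inactive, so $u$ is a stationary point and equals $\kappa_W(x)$. This proves ii).

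Finally, $V_k\ge V_{k_0}$ for $k\ge k_0$, so ii) gives $V_k=\mathcal T^{k-k_0}V_{k_0}\to V$. Thus $V_\infty=V$ on $\mathbb B$. The argument for ii), applied to $F=V_\infty$, shows that $\kappa_V$ is the optimal feedback there. ∎

### B. Proof of Proposition 8

i) By (1) and $A=A_c-BK$, the data $(A,B,\ell_2)$ are a polynomial function of $(A_c,B,K,P,S)$. In the class without cross terms, they are a smooth function of $(A_c,B,P,R)$, through
$$A=(I+BR^{-1}B^\top P)A_c,\qquad Q=P-A^\top PA_c.$$
In both cases the two parameter spaces have the same dimension, so null sets are mapped to null sets. It suffices to prove the conditions for almost every $(A_c,P)$.

Almost every $A_c$ has simple nonzero eigenvalues. Near such a matrix, take the logarithm of the modulus of each real eigenvalue, and the logarithm of the modulus and the argument of each conjugate pair. These numbers form part of a smooth coordinate system.

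For $\omega\in\mathbb Z^n\setminus\{0\}$, the number $\log|\mu^\omega|$ is an integer combination of the logarithms. If this combination is trivial, then $\arg\mu^\omega$ is a nontrivial integer combination of the arguments. In either case, on a compact coordinate patch, the set where $|\mu^\omega-1|<\|\omega\|_1^{-n-1}$ has measure $O(\|\omega\|_1^{-n-1})$, and the set where $\mu^\omega=1$ is null. By the Borel–Cantelli lemma, for almost every $A_c$ there is $c>0$ with $|\mu^\omega-1|\ge c\|\omega\|_1^{-n-1}$ for all $\omega\neq0$. Assumption 4-i) follows from
$$|\mu^\alpha-\mu^{\alpha'}|\ge(\min_i|\mu_i|)^p\,|\mu^{\alpha-\alpha'}-1|.$$

This also gives hypothesis i) of Theorem 7. For fixed $A_c$, hypothesis ii) excludes only finitely many proper subspaces of symmetric matrices $P$.

ii) Normalize $\varphi$ so that, at real points, the components for real eigenvalues are real and those for conjugate eigenvalues are conjugate. Near the origin, let
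$$h=\prod_i(1-\varphi_i)^{-1}-1-\sum_i\varphi_i.$$
This function is real, and $c_\alpha(h)=1$ for all $|\alpha|\ge2$. Extend it to a continuous function with compact support.

For small $t$, the perturbed stage cost lies between $\ell/2$ and $2\ell$, so it satisfies Assumption 1. Every trajectory of finite cost converges to zero, and its cost changes by exactly $t\,h(x(0))$. The optimal closed loop and $\varphi$ are therefore unchanged, and $c_\alpha(V)$ becomes $c_\alpha(V)+t$.

The sets $\{t\in\mathbb R:|c_\alpha(V)+t|<2^{-|\alpha|}\}$ have summable measures. For almost every $t$, only finitely many of them contain $t$ and no coefficient vanishes. This gives Assumption 4-ii). ∎
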